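# EXACT PARSING UNDER POLYNOMIAL AMBIGUITY: LOGARITHMIC DEPTH AND THE LIMITS OF CONTEXT RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent constructions for strictly causal looped transformers parse a length-$n$ word with $\mathcal O(n^{\omega+\varepsilon})$ padding and $\mathcal O(\log^2 n)$ loops when the grammar is unambiguous. For arbitrary grammars they use $\mathcal O(n^{2\omega+\varepsilon})$ padding and $\mathcal O(\log n)$ loops. Here $\omega$ is the matrix-multiplication exponent, and layout fields are supplied publicly. We study how far these bounds can be improved. In the same model, we obtain $\mathcal O(n^{\omega+\varepsilon})$ padding and $\mathcal O(\log n)$ loops simultaneously, for every fixed grammar of polynomial ambiguity. The proof shows that $\mathcal O(n^{2+\varepsilon})$ stored contexts reduce every dependency chain of such a grammar to constant length. This compression fails without the ambiguity assumption. For one fixed grammar, shortening all chains even to a small power of $n$ requires $\Omega(n^{4-\varepsilon})$ explicit context records, nearly all there are. The construction also gives threshold circuits whose size exponent is optimal for polynomially ambiguous grammars under the nonuniform $k$-Clique hypothesis.

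## 1 INTRODUCTION

A looped transformer can parse a context-free language in few iterations if it has enough padding tokens for intermediate results (Jerad et al., 2026). Anonymous (2026), called *the source paper* below, reduces this padding through fast matrix multiplication. Its constructions for unambiguous and general grammars incur different costs. The first solves logarithmically many reachability problems, each from scratch in logarithmic depth. The second avoids this repetition by storing every partial parse with one hole, which doubles the storage exponent.

The same tradeoff appears in classical parallel parsing of unambiguous grammars. Logarithmic time uses $\mathcal O(n^6)$ processors (Rossmanith & Rytter, 1992), whereas the algorithm with $\mathcal O(n^3)$ processors takes $\mathcal O(\log^2 n)$ time (Chytil et al., 1991). We ask which of these costs are necessary.

> **RQ1** *Does storage $n^{\omega+\varepsilon}$ require the second logarithmic factor in depth, or an unambiguous grammar?*

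It requires neither. With public initialization, every fixed polynomially ambiguous grammar can be parsed with $\mathcal O(n^{\omega+\varepsilon})$ padding and $\mathcal O(\log n)$ loops (Theorem 3.1). The parser returns the exact chart, parse counts, and certificates. This halves the source paper's storage exponent at logarithmic depth, already for unambiguous grammars. With the bound $\omega\le 9/4$ announced by OpenAI (2026), the exponent falls from $4.5$ to $2.25$.

> **RQ2** *How many contexts must be stored explicitly to make every dependency chain short?*

For polynomially ambiguous grammars, $\mathcal O(n^{2+\varepsilon})$ contexts suffice. For one fixed grammar of higher ambiguity, $\Omega(n^{4-\varepsilon})$ are necessary (Theorem 4.1). This lower bound needs no complexity assumption, but it concerns explicit context records and not arbitrary transformers. We also adapt two standard reductions to identify what a further improvement in size or depth would imply (Proposition 4.2).

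**Implications.** Small context summaries do not depend on uniqueness of derivations. A polynomial bound on their number is enough. Without such a bound, selecting a subset of the contexts may save no polynomial factor.

## 2 Background and Computational Model

### 2.1 Grammars and ambiguity

Grammars are fixed and in strict Chomsky normal form (CNF), with rules $A\to BC$ and $A\to a$. They are *reduced*, meaning that each nonterminal appears in some complete parse tree. A grammar is *polynomially ambiguous* if each word of length $n\ge2$ has at most $n^{\mathcal O(1)}$ parse trees. This covers unambiguous grammars and their finite unions and concatenations. Every other CNF grammar is exponentially ambiguous (Wich, 2000).

### 2.2 Charts, contexts, and certificates

For $w=w_0\cdots w_{n-1}$, an *item* $A[i,j)$ is *realizable* if $A$ derives $w_i\cdots w_{j-1}$. The *exact chart* lists the realizable items. A *certificate* assigns a successful rule to each of them, with a split for binary rules.

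The *dependency graph* has all items as vertices. For each rule $A\to BC$ and $i<k<j$, it has the edge $A[i,j)\to C[k,j)$ if $B[i,k)$ is realizable, and the edge $A[i,j)\to B[i,k)$ if $C[k,j)$ is realizable. A path from $u$ to $v$ describes a partial parse with root $u$ and unexpanded hole $v$. We then call $(u,v)$ a *context pair*. The source paper's general construction stores the whole relation of context pairs.

A *context store* is a set of context pairs. It has *hop bound* $h$ if every context pair is joined by at most $h$ steps, each a graph edge or a stored pair.

### 2.3 Circuits and attention model

Threshold circuits use NOT gates and unbounded fan-in AND, OR, and majority gates. A family is *uniform* if a logspace machine prints its gates in topological order.

We use the source paper's strictly causal averaging-hard-attention transformers (AHATs), with fixed parameters, constant width, and $\mathcal O(\log n)$-bit precision. Under *public initialization*, a logspace procedure that sees only $n$ supplies the layout fields. Their records count as padding, and their generation does not count as loops. We write $\omega$ for the matrix-multiplication exponent over $\mathbb Q$.

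## 3 Causal parsing in logarithmically many loops

**Theorem 3.1** (Parsing under polynomial ambiguity)**.** *Fix a polynomially ambiguous grammar and $\varepsilon>0$. The exact chart, the number of parse trees of each item, and a certificate are computed by:*

(i) *uniform threshold circuits with $\mathcal O(n^{\omega+\varepsilon})$ wires, fan-in $\mathcal O(n^\varepsilon)$, and depth $\mathcal O(\log n)$;*

(ii) *a strictly causal AHAT with public initialization, $\mathcal O(n^{\omega+\varepsilon})$ padding, and $\mathcal O(\log n)$ loops.*

Table 1: **Bounds that apply to unambiguous grammars.** The first row mixes causal and unmasked heads. The others are strictly causal.

| Grammars covered | Construction | Padding | Loops | Initialization |
|---|---|---|---|---|
| Unambiguous | Jerad et al. (2026) | $\mathcal O(n^3)$ | $\mathcal O(\log^2 n)$ | Blank |
| Unambiguous | Source paper, Thm. 3.2(i) | $\mathcal O(n^{\omega+\varepsilon})$ | $\mathcal O(\log^2 n)$ | Public |
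| All | Source paper, Thm. 3.3 | $\mathcal O(n^{2\omega+\varepsilon})$ | $\mathcal O(\log n)$ | Public |
| Polynomially ambiguous | Theorem 3.1 | $\mathcal O(n^{\omega+\varepsilon})$ | $\mathcal O(\log n)$ | Public |

**Tiles and doubling.** We cut the table of spans into tiles of side $2^t$. Let $R_t$ count dependency paths that stay inside one tile. Applying $R_t$ to the lexical items gives the chart at the next scale. A constant number of applications of $R_t$ also simulates $R_{t+1}$ (Lemma A.2). Iterating this simulation directly would multiply the depth by a constant at every scale.

**Bands and sparse factors.** We prevent this growth by rebuilding the representation after each doubling. Let $b$ be a small power of $n$, and group items into *bands* by the base-$b$ logarithm of the number of paths leaving them. Polynomial ambiguity gives constantly many bands. Inside its band, an item starts fewer than $b$ maximal paths. Consequently $R_t$ has a constant-length formula in the edge operator, diagonal masks, and matrices with at most $2b^2$ nonzero entries per row (Lemma A.3).

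**Rebuilding in constant depth.** The simulation of $R_{t+1}$ computes the new bands. It also multiplies each new sparse factor by any chosen vector, so $b^{\mathcal O(1)}$ parallel tests recover that factor explicitly. The simulation is then discarded. Each scale takes the same constant depth (Proposition B.3).

## 4 Limits on further improvement

### 4.1 Explicit context records

The source paper observes that storing every context pair can take cubic space for an unambiguous grammar and quartic space in general. A parser could keep only some pairs and compose them when needed. The next theorem determines the best exponent for this approach.

**Theorem 4.1** (Size of context stores)**.**

(i) *For every polynomially ambiguous grammar and $\varepsilon>0$, every length-$n$ word has a context store of size $\mathcal O(n^{2+\varepsilon})$ with hop bound $\mathcal O(1)$.*

(ii) *There is a fixed grammar with the following property. For every $\varepsilon>0$, there are $\delta>0$ and words of arbitrarily large length $n$ for which every context store with hop bound $n^\delta$ has size $\Omega(n^{4-\varepsilon})$.*

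There are only $\mathcal O(n^4)$ pairs of items, so the exponent in (ii) is optimal. In the hard instance, both endpoints of a span advance by steps from an average-free set. This produces nearly $n^4$ long paths, no two of which can share a useful stored context (Section C.1).

### 4.2 Circuit size and loop count

The nonuniform $k$-Clique hypothesis states that, for all fixed $k$ and $\eta>0$, detecting a $3k$-clique in an $m$-vertex graph has no Boolean circuits of size $\mathcal O(m^{\omega k-\eta})$.

**Proposition 4.2** (Conditional limits)**.**

(i) *There is a grammar of ambiguity $\mathcal O(n^3)$ whose language, under the nonuniform $k$-Clique hypothesis, has no Boolean circuits of size $\mathcal O(n^{\omega-\varepsilon})$ for any $\varepsilon>0$.*

(ii) *If every deterministic context-free language has an AHAT with polynomial padding and $o(\log n)$ loops, then every logspace language has polynomial-size threshold circuits of depth $o(\log n)$.*

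Majority has linear-size Boolean circuits, so (i) matches the wire exponent in Theorem 3.1(i). It also applies to the padding of an AHAT with polylogarithmically many loops, provided each loop on $M$ records has circuits of size $Mn^{o(1)}$. Heads that only match addresses meet this condition, because sorting evaluates them. For unrestricted attention, the argument gives only the exponent $\omega/2$.

## 5 RELATED WORK

**Parallel parsing.** Rytter (1987) achieved logarithmic time for unambiguous grammars without concurrent writes. Monien et al. (1993) obtained that time with $n^{2+\varepsilon}$ processors for deterministic languages. Jerad et al. (2026) obtained logarithmically many loops and quadratic padding for unambiguous linear grammars. Our midpoint decomposition follows Chytil et al. (1991) and Rytter's (1995) version of the algorithm of Valiant (1975). The new step is to rebuild a constant-depth representation of the path matrix at every scale.

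**Paths, sketches, and witnesses.** Bands extend the idea behind heavy-path decomposition (Sleator & Tarjan, 1983). Constant-hop shortcuts for trees appear in Alon & Schieber (1987). Our recovery test is standard in data streams (Ganguly, 2007), and witness selection adapts Alon & Naor (1996). Constant-depth fast matrix multiplication appears in Parekh et al. (2018) and in the source paper.

**Lower bounds.** The graph behind Theorem 4.1(ii) is the alternating product used by Hesse (2003) and Abboud & Bodwin (2017), built here from the sets of Behrend (1946). We realize it with one fixed grammar and a word whose length is about the square root of its vertex count. The embedding uses the middle-symbol language of the source paper's Proposition C.1. Proposition 4.2(i) adapts Abboud et al. (2015) with an explicit ambiguity bound. Part (ii) is a standard pointer-chasing argument.

## 6 CONCLUSION

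Polynomial ambiguity suffices for matrix-multiplication storage at logarithmic depth, while general grammars can force nearly quartic explicit context stores. Three questions remain open here. We have not treated blank initialization. We have not shown that exponent $\omega$ is necessary for unambiguous grammars. Finally, Theorem 4.1(ii) leaves room for smaller implicit representations of general contexts.

## REFERENCES

A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *FOCS*, 2015.

A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *JACM*, 2017.

N. Alon and M. Naor. Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions. *Algorithmica*, 1996.

N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

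Anonymous. Exact parsing with looped transformers: Storage, depth, and scheduling. Submission to ICLR 2027, 2026.

F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

M. Chytil, M. Crochemore, B. Monien, and W. Rytter. On the parallel recognition of unambiguous context-free languages. *TCS*, 1991.

S. Ganguly. Counting distinct items over update streams. *TCS*, 2007.

W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

W. Hesse, E. Allender, and D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.

S. Jerad, A. Svete, S. Hao, R. Cotterell, and W. Merrill. Context-free recognition with transformers. arXiv:2601.01754, 2026.

T. Leighton. Tight bounds on the complexity of parallel sorting. *IEEE Transactions on Computers*, 1985.

B. Monien, W. Rytter, and L. Schäpers. Fast recognition of deterministic cfl's with a smaller number of processors. *TCS*, 1993.

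OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

O. Parekh, C. Phillips, C. James, and J. Aimone. Constant-depth and subcubic-size threshold circuits for matrix multiplication. *SPAA*, 2018.

P. Rossmanith and W. Rytter. Observations on log(n) time parallel recognition of unambiguous cfl's. *IPL*, 1992.

W. Rytter. Parallel time O(log n) recognition of unambiguous context-free languages. *Information and Computation*, 1987.

W. Rytter. Context-free recognition via shortest paths computation: A version of Valiant's algorithm. *TCS*, 1995.

D. Sleator and R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.

L. Valiant. General context-free recognition in less than cubic time. *JCSS*, 1975.

K. Wich. Exponential ambiguity of context-free grammars. In *Developments in Language Theory*, 2000.

## A TILES, PATH COUNTS, AND SPARSE FACTORS

Fix a polynomially ambiguous grammar and assume $n$ is large. The finitely many shorter lengths are handled by lookup.

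### A.1 Counting dependency paths

Let $N=2^T$ be the least power of two above $n$. Extend $w$ to length $N-1$ with a symbol that no rule generates. Let $V$ contain the items $A[i,j)$ with $0\le i<j<N$. Write $\tau_A[i,j]$ for the number of parse trees of $A[i,j)$, with value zero for $i\ge j$.

A *level-$t$ block* is an interval $[c2^t,(c+1)2^t)$ of positions, for an integer $c$. Two items lie in the same *level-$t$ tile* if their left endpoints share such a block and their right endpoints share such a block. Let $\tau_A^t[i,j]$ equal $\tau_A[i,j]$ when $i$ and $j$ share a level-$t$ block, and zero otherwise.

View a vector $x\in\mathbb Z^V$ as one strictly upper triangular matrix $x_A$ per nonterminal. Define

$$(E_tx)_A=\sum_{A\to BC}\big(\tau_B^t\,x_C+x_B\,\tau_C^t\big),\qquad R_t=\sum_{r\ge0}E_t^{\,r}=(I-E_t)^{-1}.\tag{1}$$

The matrix $E_T$ describes the dependency graph with one parallel edge for each choice of rule, side, and sibling tree. The matrix $E_t$ keeps exactly the edges inside level-$t$ tiles. Edges shorten spans, so the sum is finite and $R_t$ counts paths, including empty ones. In particular, $E_0=0$ and $R_0=I$.

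**Lemma A.1** (Polynomially many paths)**.** *There is an integer $a$, depending only on the grammar, such that every $\tau_A[i,j]$ and every row sum of every $R_t$ is at most $n^a$.*

*Proof.* By reducedness, we can fix for each nonterminal a complete tree rooted at it and a start-symbol context having it as hole.

Paths from $u$ to $v$ in $E_T$ correspond bijectively to partial parses with root $u$ and hole $v$. Fill the hole with the fixed tree and place the result in the fixed start context. All resulting trees have the same yield, of length at most $n+\mathcal O(1)$. In strict CNF, distinct nonterminal nodes of a tree have distinct spans. The former root and hole can therefore be located in the completed tree, so the map is injective.

Thus $R_T[u,v]\le n^{\mathcal O(1)}$. Sum over the $\mathcal O(n^2)$ choices of $v$ and use $R_t\le R_T$. Placing complete trees in the start context bounds $\tau_A[i,j]$ in the same way. □

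### A.2 Merging tiles

**Lemma A.2** (Doubling)**.** *Let $e$ indicate the items $A[i,i+1)$ with $A\to w_i$.*

(i) *If $i$ and $j$ lie in the left and right halves of one level-$(t+1)$ block, then $\tau_A[i,j]=(R_te)_A[i,j]$.*

(ii) *With $\Delta=E_{t+1}-E_t$,*

$$R_{t+1}=R_t+R_t\Delta R_t+R_t\Delta R_t\Delta R_t.\tag{2}$$

*Proof.* (i) Let $m$ be the first position of the right half. Each parse tree of $A[i,j)$ has exactly one lexical node with span $[m-1,m)$. Trees therefore correspond bijectively to paths from $A[i,j)$ to lexical items with that span. Along such a path, the left endpoint stays in $[i,m-1]$ and the right endpoint in $[m,j]$. The path thus stays in one level-$t$ tile. That tile contains no other span of length one.

(ii) Along a path, left endpoints never decrease and right endpoints never increase. An edge of $\Delta$ moves one endpoint across the midpoint of its level-$(t+1)$ block. On a path of $E_{t+1}$ this happens at most once per endpoint. Splitting paths at these edges gives (2). □

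### A.3 Factoring the path matrix

Fix an integer $K\ge1$ and set

$$g=\lceil T/K\rceil,\qquad b=2^g=\Theta(n^{1/K}),\qquad J=aK+1.$$

For a given $t$, let $s=R_t\mathbf 1$ count the paths leaving each item. The *band* of $u$ is $\lfloor\log_b s(u)\rfloor$, which lies in $\{0,\dots,J-1\}$ by Lemma A.1. Let $D_\lambda$ be the diagonal indicator of band $\lambda$, and write $Z^\circ=\sum_\lambda D_\lambda ZD_\lambda$ for any matrix $Z$. Put $t_h=\min(hg,t)$ and

$$F_h=I+R_{t_h}^\circ\big(E_{t_h}^\circ-E_{t_{h-1}}^\circ\big),\qquad 1\le h\le K.\tag{3}$$

Every mask in (3) uses the bands of level $t$.

**Lemma A.3** (Sparse factorization)**.** *Each $F_h$ is a nonnegative integer matrix with row sums at most $2b^2$. Moreover,*

$$R_t^\circ=F_K\cdots F_1,\qquad R_t=\sum_{r=0}^{J-1}R_t^\circ\big((E_t-E_t^\circ)R_t^\circ\big)^r.\tag{4}$$

*Proof.* **(i) Identities.** We have $s=\mathbf 1+E_ts$, so $s$ decreases along every edge of $E_t$. A path therefore changes band at most $J-1$ times. If its two ends lie in one band, so does the whole path. Splitting paths at their band changes proves the second identity.

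The same observation applies to each subgraph $E_{t'}$ with $t'\le t$, giving $R_{t'}^\circ=(I-E_{t'}^\circ)^{-1}$. Hence $F_h=R_{t_h}^\circ(I-E_{t_{h-1}}^\circ)$. The product telescopes to $R_t^\circ$, because $t_0=0$ and $t_K=t$.

**(ii) Sparsity.** Let $u$ lie in band $\lambda$. Call an edge *crossing* if it joins different level-$t_{h-1}$ tiles. Row $u$ of $F_h-I$ counts the paths from $u$ in $E_{t_h}^\circ$ whose last edge is crossing.

Consider the maximal paths from $u$ in $E_{t_h}^\circ$. Each ends in band $\lambda$, so it has at least $b^\lambda$ extensions in $E_t$, counting itself. No maximal path is a prefix of another, so these sets of extensions are disjoint. Since $s(u)<b^{\lambda+1}$, there are fewer than $b$ maximal paths.

A level-$t_h$ block contains at most $b$ blocks of level $t_{h-1}$. Both endpoints move monotonically, so a maximal path has at most $2(b-1)$ crossing edges. Every counted path is a prefix of a maximal path and ends at one of these edges. The row sum of $F_h$ is therefore at most $1+2(b-1)^2\le2b^2$. □

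## B PARSING CONSTRUCTION: DETAILS AND PROOFS

### B.1 Constant-depth primitives

Fix a rational matrix-multiplication identity of side $m_0$ and rank $m_0^\rho$, where $2\le\rho\le3$ and $\rho<\omega+\varepsilon/2$. In this section, a *number* is a signed integer with $\mathcal O(\log n)$ bits.

A *stage* is a uniform constant-depth threshold circuit with $\mathcal O(n^\rho b^c)$ wires and fan-in $\mathcal O(b^c)$. Its depth and hidden constants may depend on the grammar, the identity, and $K$. **All exponents of $b$ in stage costs are absolute constants, independent of $K$.** Constantly many stages in series form a stage with the same $c$.

Addition of many numbers, multiplication, division, and comparison have uniform constant-depth threshold circuits of polynomial size (Hesse et al., 2002). Sorting follows by counting comparisons. Since $\log n=\mathcal O(b)$, these *local operations* on $b^{\mathcal O(1)}$ numbers use $b^{\mathcal O(1)}$ wires. Longer sums use constant-depth $b$-ary trees.

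**Lemma B.1** (Products)**.** *One stage can (i) multiply two $N\times N$ matrices of numbers, or (ii) multiply a vector of numbers by a $V\times V$ matrix given as lists of at most $2b^2$ entries per row.*

*Proof.* (i) Let $\beta$ be the least power of $m_0$ with $\beta\ge b$. A tensor power of the fixed identity has side $\beta$ and rank $\beta^\rho$. Pad the matrices to side $\beta^K=\mathcal O(n)$ and apply this identity recursively for $K$ levels. This gives $K$ layers of linear forms, one layer of products, and $K$ more layers of linear forms. Each layer has $\mathcal O(n^\rho)$ values, and each form has at most $\beta^3$ terms. After clearing denominators, all coefficients and intermediate values are polynomially bounded. Local operations evaluate the layers and divide out the common scale.

(ii) It suffices to serve $\mathcal O(n^2b^2)$ addressed reads from the vector, since the remaining arithmetic is local.

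We first need to sort. For $m$ a power of two, columnsort sorts $m$ records using fixed permutations and four rounds of sorts of size $\mathcal O(m^{2/3})$ (Leighton, 1985). Each round handles at most $2m$ records. Here $m=b^{\mathcal O(K)}$, so $\mathcal O(1+\log K)$ levels of recursion reduce all sorts to size $\mathcal O(b)$. Sorting is therefore a stage.

Sort vector entries and requests together by address, placing each entry before its requests. In round $h=0,1,\dots$, each request inspects the records at distances $b^h,2b^h,\dots,(b-1)b^h$ to its left. It copies a known value with the same address, if there is one. After round $h$, every request at distance less than $b^{h+1}$ from its entry is answered. Thus $\mathcal O(K)$ rounds suffice. A second sort restores the original order. □

**Lemma B.2** (Recovering sparse rows)**.** *Let $Z$ be a matrix of nonnegative numbers with $\mathcal O(n^2)$ rows and $m=\mathcal O(n^2)$ columns. Suppose one stage computes $x\mapsto Zx$. Then one stage lists the nonzero entries of every row having at most $k=2b^2$ of them.*

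*Proof.* Number the columns $1,\dots,m$. For each of the first $k\lceil\log_2m\rceil$ primes $p$ and each residue $r$ modulo $p$, compute

$$\mu_d(u)=\sum_{v\equiv r\ (\mathrm{mod}\ p)}Z[u,v]\,v^d,\qquad d=0,1,2.$$

These are $b^{\mathcal O(1)}$ parallel products of $Z$ with fixed vectors. By the equality case of Cauchy–Schwarz, the residue class contains exactly one nonzero entry of row $u$ if and only if $\mu_0>0$ and $\mu_0\mu_2=\mu_1^2$. That entry has column $\mu_1/\mu_0$ and value $\mu_0$.

Let $v$ belong to the support of a row with at most $k$ nonzero entries. The product of its distances to the other support columns is less than $m^k$. It has fewer than $k\log_2m$ prime divisors, so some tested prime isolates $v$. Local sorting removes duplicates and packs the list. □

### B.2 One doubling phase

The *level-$t$ summary* consists of the matrices $\tau_A^t$, the level-$t$ bands, and the entry lists of the corresponding $F_1,\dots,F_K$. At level zero, all counts and bands are zero and each $F_h$ is the identity.

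**Proposition B.3** (Rebuilding the summary)**.** *One stage computes the level-$(t+1)$ summary from $e$ and the summaries of levels $0,\dots,t$. Its depth is bounded independently of $t$.*

*Proof.* **(i) Using a summary.** By (1), applying $E_{t'}$ takes constantly many matrix products. Applying $Z^\circ$ takes $J$ masked applications of $Z$. Formula (4) and Lemma B.1 therefore apply $R_{t'}$ in one stage for each $t'\le t$. This stage reads only the level-$t'$ summary and makes no recursive calls.

**(ii) New counts and bands.** Compute $R_te$. Lemma A.2(i) supplies the entries of $\tau^{t+1}$ missing from $\tau^t$. We can now apply $E_{t+1}$, and hence apply $R_{t+1}$ through (2). Compute $R_{t+1}\mathbf 1$ and compare its entries with powers of $b$ to obtain the new bands.

**(iii) New factors.** Consider (3) at level $t+1$. Every operator in it can now be applied in one stage, using (i) for levels at most $t$ and (ii) for level $t+1$. Thus $x\mapsto F_hx$ is a stage. Lemma A.3 bounds its row supports, and Lemma B.2 recovers its entries.

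All summary entries are polynomially bounded by Lemmas A.1 and A.3. Each vector above results from constantly many operator applications to a polynomially bounded vector. Hence one $\mathcal O(\log n)$ bit length serves every phase. □

### B.3 Witness selection

**Lemma B.4** (Certificates)**.** *One stage computes a certificate from the exact chart.*

*Proof.* A *target* is a rule $A\to BC$ and a span $[i,j)$ whose set $W$ of successful splits is nonempty. There are $\mathcal O(n^2)$ targets, and it suffices to find one split for each.

Let $X_B,X_C$ be the Boolean chart matrices. For a set $Y$ of positions, entry $(i,j)$ of $X_B\operatorname{diag}(\mathbf 1_Yx)X_C$ equals $\sum_{k\in W\cap Y}x_k$. One stage therefore computes all sizes $|W\cap Y|$. By Lemma B.2, one stage also lists each $W\cap Y$ of size at most $2b^2$.

**(i) A small sampling family.** Choose a prime $p\in[b,2b]$, and put $r=\lceil\sqrt p\rceil$ and $\theta=r/p$. The base-$p$ digits of a position $k$ define a polynomial $f_k$ of degree less than $K$ over $\mathbb F_p$. For $z,\alpha,\gamma\in\mathbb F_p$, let

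$$H=\{k:(\alpha f_k(z)+\gamma)\bmod p<r\}.$$

For a uniformly chosen triple, each position belongs to $H$ with probability $\theta$. Two distinct polynomials agree at fewer than $K$ points, so two positions both belong with probability at most $\theta^2+\theta K/p$. If $|U|\ge p$, Chebyshev's inequality gives

$$\Pr\Big[\,|U\cap H|\notin\big[\tfrac12\theta|U|,\tfrac32\theta|U|\big]\Big]\le\frac4{\theta|U|}+\frac{4K}{\theta p}\le\frac{4(K+1)}{\sqrt p}.\tag{5}$$

**(ii) Deterministic selection.** A *pass* starts with all unsolved targets active and with $Y$ containing every position. It repeats the following round $2K+1$ times.

1. Solve and remove the active targets with $|W\cap Y|<p$.
2. Test all $p^3$ sets $H$ in parallel. Choose one for which the fewest active targets suffer the event in (5), with $U=W\cap Y$.
3. Postpone those targets to the next pass, and replace $Y$ by $Y\cap H$.

For a target that stays active, $W\cap Y$ remains nonempty and its size is multiplied by at most $3/\sqrt p$ per round. After $2K$ rounds its size is at most $N(3/\sqrt p)^{2K}\le 3^{2K}<p$. Every target is therefore solved or postponed.

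By (5), a pass postpones a fraction $\mathcal O(K^2/\sqrt p)\le p^{-1/3}$ of its targets. There are $\mathcal O(p^{2K})$ targets, so $6K+1$ passes solve all of them. This uses constantly many stages. □

### B.4 Completion of Theorem 3.1

Apply Proposition B.3 for $T=\mathcal O(\log n)$ phases. The last summary contains $\tau^T=\tau$, whose positive entries form the exact chart. Lemma B.4 adds the certificate. The circuit has depth $\mathcal O(\log n)$, fan-in $\mathcal O(b^c)$, and $\mathcal O(n^\rho b^c\log n)$ wires. Choosing $K>2c/\varepsilon$ gives the required bounds. Its wiring, test vectors, primes, and tensor coefficients are computable in logspace from their indices. This proves (i).

For (ii), we use Lemma B.20(1) of the source paper, which states the following. Consider modules drawn from a fixed DLOGTIME-uniform family of constant-depth Boolean/majority circuits. Suppose their locations, sizes, and input ports are logspace computable, and each reads only earlier banks. With public initialization, a strictly causal AHAT implements a size-$S$ module with $\mathcal O(S^2)$ records. It evaluates a network of such modules of depth $H=\mathcal O(\log^2n)$ in $\mathcal O(H)$ loops, at constant width and logarithmic precision.

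Take the family that returns the AND, OR, and majority of its inputs and the negation of its first input. Construct the circuit of (i) with $\varepsilon/2$, and allocate one module per gate in topological order. The input bits $e$ come from symbol reads, as in the source paper's Proposition B.8. The number of records is, up to a constant, at most the wire count times the maximum fan-in. This is $\mathcal O(n^{\omega+\varepsilon})$, and execution takes $\mathcal O(\log n)$ loops. □

## C PROOFS OF THE LIMITS

### C.1 Explicit context records

*Proof of Theorem 4.1(i).* Apply Lemma A.3 with $t=T$ and $K\ge2/\varepsilon$. Store the off-diagonal supports of $F_1,\dots,F_K$, restricted to items of the original word. Each stored entry counts paths, so it is a context pair. There are at most $2Kb^2|V|=\mathcal O(n^{2+\varepsilon})$ entries.

All factors in (4) are nonnegative, and paths from original items visit only original items. Thus $R_T[u,v]>0$ gives a route with at most $JK$ stored pairs and $J-1$ graph edges. □

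*Proof of Theorem 4.1(ii).* **(i) Grammar.** Let $\mathcal C$ consist of the odd-length words in $\mathtt a^+\{0,1\}^+\mathtt a^+$ whose middle symbol is $1$. It is the intersection of a context-free language and a regular language, and it is closed under reversal. Take a reduced strict-CNF grammar for $\mathcal C$ with start symbol $C$. Add fresh nonterminals $S,X$, make $S$ the start symbol, and add the rules

$$S\to CX\mid\#,\qquad X\to SC.$$

The rules for $\mathcal C$ never produce $S$ or $X$. Hence a dependency path between two $S$-items alternately removes a word of $\mathcal C$ from the left and from the right.

**(ii) Step set.** Fix $d\ge3$, let $\ell$ be large, and put $q=\ell^d$ and $m=(\ell q)^d$. Vectors in $\{0,\dots,q-1\}^d$ have at most $dq^2$ distinct squared norms. Some sphere therefore contains at least $q^{d-2}/d$ of them. Reading these vectors in base $\ell q$ gives a set $U\subseteq[0,m)$.

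Adding $\ell$ elements of $U$ causes no carries. An average of points on a sphere lies on that sphere only if the points coincide. Thus, for elements of $U$,

$$v_1+\dots+v_\ell=\ell v\quad\Longrightarrow\quad v_1=\dots=v_\ell=v.\tag{6}$$

**(iii) Input word.** Set $p=4\ell m+1$. For $1\le h\le\ell$, let $f_h\in\{0,1\}^p$ have a one at offset $z\in[0,p)$ exactly when $2z+1=p+(-1)^h2v$ for some $v\in U$. Define

$$\sigma=\mathtt a^pf_1\mathtt a^pf_2\cdots f_\ell\mathtt a^p,\qquad w=\sigma\,\#\,\sigma^{\mathrm{rev}}.$$

Its length is $n=\Theta(\ell^2m)=\Theta(\ell^{d^2+d+2})$.

For $0\le h\le\ell$ and $0\le y\le p$, assign position $2ph+y$ to *layer* $h$. Its *coordinate* is $y$ for even $h$ and $p-y$ for odd $h$.

A substring of $\sigma$ in $\mathcal C$ runs from some position $2p(h-1)+y$ to some position $2ph+y'$, with $y+y'$ odd. Its middle symbol lies at offset $(y+y'-1)/2$ of $f_h$. If $x,x'$ are the coordinates of its endpoints, then

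$$y+y'=p+(-1)^h(x'-x).$$

Removing such a substring thus raises the layer by one and the coordinate by $2v$ for some $v\in U$. Conversely, every such move between coordinates in $[1,p-1]$ is available. Label a right endpoint $j$ by the layer and coordinate of $n-j$. By symmetry, right endpoints obey the same rule.

**(iv) Paths with no shared shortcut.** For $x,\bar x\in[1,m]$ and $v,\bar v\in U$, start at the $S$-item whose endpoints have layer zero and coordinates $x,\bar x$. Alternately advance the left coordinate by $2v$ and the right coordinate by $2\bar v$, each $\ell$ times. Coordinates stay in $[1,p-1]$, so this is a path with $2\ell$ edges. Call it *critical*.

Any path with the same ends makes $\ell$ moves on each side, with totals $2\ell v$ and $2\ell\bar v$. By (6), it is the critical path.

Suppose a store has hop bound less than $2\ell$. Join the ends of a critical path within that bound and expand each stored pair into a graph path. The result must be the critical path. Some stored pair therefore consists of two of its vertices at distance at least two.

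Between these vertices, both endpoints move. Their layers and coordinates determine $v$ and $\bar v$, and then $x$ and $\bar x$. Distinct critical paths thus require distinct stored pairs. The store has size at least

$$m^2|U|^2\ge\ell^{\,4d^2-2d}/d^2.$$

Choose $d$ with $(4d^2-2d)/(d^2+d+2)\ge4-\varepsilon$, and set $\delta=1/(d^2+d+3)$. Then $n^\delta<2\ell$ for large $\ell$, which proves the claim. □

### C.2 Conditional limits

*Proof of Proposition 4.2(i).* Use terminals $0,1,\langle,\rangle,\diamond,\#$ and the rules

$$S\to Z\,\langle\,O\,\rangle\,Z,\qquad O\to xOy\ \mid\ \diamond\, I\diamond I\,\diamond,\qquad I\to xIy\ \mid\ \rangle\,Z\,\#\,Z\,\langle,\qquad Z\to z\mid zZ.$$

Here $x,y$ range over bits that are not both one, and $z$ ranges over terminals other than $\#$. A parse is determined by the positions of the three diamonds generated by $O$. Indeed, the matched bit strings are the maximal ones adjacent to those diamonds, and $Z$ is unambiguous. There are thus at most $n^3$ parses. The grammar has no empty or unit rules, so introducing fresh nonterminals converts it to strict CNF without changing parse counts.

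Let a simple graph on $m$ vertices be given. For a $k$-clique $\kappa$, let $\chi_\kappa\in\{0,1\}^m$ be its indicator. Let $\nu_\kappa$ mark the vertices that fail to be adjacent to every member of $\kappa$, which include the members themselves. Encode $\kappa$ as $\langle\chi_\kappa^{\mathrm{rev}}\diamond\nu_\kappa\rangle$. Encode each other $k$-set by zeros of the same length. Let $u$ concatenate all encodings, with an extra zero at each end.

The word $u\#u\#u$ is generated exactly when there are $k$-cliques $\kappa_1,\kappa_2,\kappa_3$ with

$$\nu_{\kappa_1}\cdot\chi_{\kappa_2}=\nu_{\kappa_2}\cdot\chi_{\kappa_3}=\nu_{\kappa_3}\cdot\chi_{\kappa_1}=0.$$

This says that they form a $3k$-clique. The word has length $\mathcal O(m^{k+1})$ and is computed by a circuit of that size. We may assume $\varepsilon\le1$. Circuits of size $\mathcal O(n^{\omega-\varepsilon})$ for the language would then detect $3k$-cliques in size $\mathcal O(m^{(k+1)(\omega-\varepsilon)})$. For $k\ge6/\varepsilon$, the exponent is at most $\omega k-\varepsilon k/2$, contradicting the hypothesis. □

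*Proof of Proposition 4.2(ii).* Encode a map $f$ on $\{0,\dots,m-1\}$ by the entries $\diamond1^{f(c)}0^{m-f(c)}$, in increasing order of $c$, followed by $\#$. A deterministic one-counter automaton can change its counter from $c$ to $f(c)$ while reading this table. It decrements once per skipped entry, counts the ones in entry $c$, and skips to $\#$. Let it start at zero and accept when the counter is zero after a table.

Given a logspace machine and an input, number its polynomially many configurations so that the initial one is zero. Let halting configurations be their own successors. Write one copy of the successor table per configuration. Then append a table sending accepting configurations to zero and all others to one. The automaton accepts this word exactly when the machine accepts. Each symbol depends on at most one input bit.

One AHAT loop on polynomially many records has polynomial-size threshold circuits of constant depth. Pointwise maps on $\mathcal O(\log n)$ bits are lookup tables, and attention uses comparisons, sums, and division. Unrolling $o(\log n)$ loops on the constructed word proves the claim. □
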